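# Sharp Sample Sizes for Community Recovery in Dense Gaussian Graphical Models with Equal Edge Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching lower and upper bounds are derived for recovering two hidden communities of nodes from $n$ observations of a $p$-dimensional Gaussian graphical model. The concentration matrix is $I+A/\sqrt p$, where $A$ is an unobserved weighted stochastic block model. The weights within and between communities have known, fixed, bounded laws with a common variance below $1/4$, and the within mean is at least the absolute value of the between mean. Let $k\ge3$ be the first order at which their central moments differ. The optimal fraction of misclassified nodes is $\exp\{-(c+o(1))n^k/p^{k-1}\}$, with an explicit $c$, whenever this exponent diverges and stays below the threshold for exact recovery by a constant factor. The threshold is reached when the exponent equals $\log p$ if the two means agree, and $(\log p)/k$ if they do not. A polynomial time procedure attains these limits. Every $k\ge3$ occurs, and unweighted graphs whose two connection probabilities sum to one have $k=3$.

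**Keywords:** community detection; graphical model; lower bound; exact recovery; moment matching

## 1. Introduction

In a Gaussian graphical model the edges are the non-zero entries of the concentration matrix, and data are available only at the nodes. If the nodes form communities, these have to be found without seeing the network.

Pircalabelu and Claeskens (2020) proposed the community-based group graphical lasso (ComGGL) to estimate the graph and the communities together. For $K$ communities, their Proposition 4 bounds the misclassification error by a multiple of $\{(p^2-Kp)/n\}^{1/2}$. For $K\le p/2$ this tends to zero only when $n\gg p^2$. We ask how far the sample size can be reduced, by any method.

The question needs a model, because the regularity conditions of that paper do not determine the labels from the distribution of the data. We take the model from the design of its simulations. There the graph is drawn from a block model with fixed connection probabilities, and the diagonal is raised to obtain positive definiteness. As $p$ grows, this design has large communities and small partial correlations, so it lies outside those regularity conditions.

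We solve the problem for two communities when the edge weights within and between communities have the same variance, under conditions (A) to (C) below. There are three findings.

1. Consistent labeling is possible if $n\gg p^{1-1/k}$, and no method beats guessing if $n\ll p^{1-1/k}$. Here $k\ge3$ is the order of the first central moment in which the two weight laws differ.
2. The difference between the mean weights, which drives community detection in an observed network, does not enter the error exponent. It does produce an abrupt transition: when the means differ, the number of unavoidable errors falls from at least $p^{1-1/k}$ to zero as $n$ crosses a sharp threshold.
3. At these sample sizes the concentration matrix cannot be estimated more accurately, to first order in Frobenius risk, than from the labels alone.

Section 2 introduces the model, Section 3 relates it to earlier work, and Section 4 describes the estimator. Section 5 states the bounds for the labels and Section 6 the bound for the graph. Section 7 gives examples and Section 8 concludes. The proofs are in the appendices.

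## 2. Model and Regularity Conditions

Let $z_1,\dots,z_p$ be independent uniform signs. Given $z$, the symmetric matrix $A$ has zero diagonal and independent entries above it. The entry $A_{ab}$ has law $\mu_+$ if $z_a=z_b$ and law $\mu_-$ otherwise. We observe an $n\times p$ matrix $Y$, with columns $Y_a$, whose rows are independent $N(0,\Sigma)$ given $(z,A)$, where

$$\Sigma^{-1}=\Theta=I+A/\sqrt p .$$

The laws $\mu_\pm$ are fixed and known, and limits are taken as $p\to\infty$ with $n=n(p)$.

Regularity conditions:

(A) The laws $\mu_\pm$ have bounded support and a common variance $t^2$, with $0<t<1/2$.

(B) Their means satisfy $m_+\ge|m_-|$.

(C) Their centered versions $\nu_\pm$ have equal moments of all orders below some $k\ge3$, and $\Delta=\int x^k\,d(\nu_+-\nu_-)\neq0$.

Given (A), condition (C) excludes only laws that are translates of each other. To see the role of (A) and (B), put $W=A-E(A\mid z)$. Then

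$$\Theta=\Theta_0+LL^\top,\qquad \Theta_0=\Big(1-\frac{m_+}{\sqrt p}\Big)I+\frac W{\sqrt p},\qquad L=p^{-1/4}\Big(\sqrt{\tfrac{m_++m_-}2}\,\mathbf 1,\ \sqrt{\tfrac{m_+-m_-}2}\,z\Big).\tag{1}$$

Since $\|W\|/\sqrt p\to2t<1$, the matrix $\Theta$ is positive definite with high probability. To make it always so for large $p$, we replace $W$ by $0$ in (1) when $\|W\|>(t+1/2)\sqrt p$.

The loss of a labeling $\hat z\in\{\pm1\}^p$ is the fraction of misclassified nodes,

$$\operatorname{err}(\hat z)=p^{-1}\min_{s=\pm1}\#\{a:\hat z_a\ne sz_a\}.$$

The criterion in Proposition 4 of Pircalabelu and Claeskens (2020) is asymptotically twice this. The results are stated in terms of

$$g=\frac{1-\sqrt{1-4t^2}}{2t^2},\qquad \mathcal I_n=\frac{\Delta^2g^{2k}}{8\,k!}\,\frac{n^k}{p^{k-1}},\qquad \tau=\begin{cases}1&\text{if }m_+=m_-,\\ 1/k&\text{if }m_+>m_-.\end{cases}$$

## 3. A Note on Connections to Existing Literature

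Ambroise et al. (2009) let latent classes govern the law of the entries of a concentration matrix. Brownlees et al. (2022) and Schaub et al. (2020) recover the blocks of an unobserved network by spectral clustering of an empirical covariance matrix. Optimal sample sizes or separation rates are known for block-structured covariances (Bunea et al., 2020), for Ising models with block-constant interactions (Berthet et al., 2019), and for Ising models on a block model of logarithmic degree (Ye, 2020). In our model the usable information comes from the higher moments of the random weights. We know of no earlier work that gives the sample sizes $p^{1-1/k}$, $k\ge3$, for this problem.

For observed networks, exact recovery and the optimal error exponent were settled by Abbe et al. (2016) and Zhang and Zhou (2016), among others. From that literature we take the semidefinite initialization of Guédon and Vershynin (2016) and the node-by-node refinement of Gao et al. (2017).

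Several other ideas are borrowed.

- The first unmatched moment is known to govern testing in strong Gaussian noise (Cai and Low, 2011; Bandeira et al., 2020). A related family of exponents appears in non-linear spiked matrices (Guionnet et al., 2023).
- Entries of the resolvent of a Wigner matrix are known to retain the law of the corresponding matrix entries (Pizzo et al., 2012).
- The interpolation in Lemma 5 follows Nourdin et al. (2014).

These ideas suggest treating each empirical correlation as a noisy copy of one weight. The difficulty is that about $p^2/2$ correlations are computed from only $np\ll p^2$ numbers, and that the likelihood integrates over the whole graph. Lemma 7 handles this dependence by an exact score identity. When the means differ, the usual lower bound argument of revealing all labels but one gives away too much. We instead simulate the model exactly from its centered version and a small amount of side information.

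## 4. Computational Aspects

Let $H_k$ be the monic Hermite polynomial of degree $k$ for the standard normal law, and put $\psi=\operatorname{sgn}(\Delta)H_k/\sqrt{k!}$. For $x\in\{\pm1\}^p$ define

$$T_a(x)=\frac1{\sqrt p}\sum_{b\ne a}x_b\,\psi(\xi_{ab}),\qquad \xi_{ab}=-\frac{\langle Y_a,Y_b\rangle}{\sqrt g\,|Y_a|}.\tag{2}$$

Here $|\cdot|$ is the Euclidean norm. If $n>p^{1-1/k}\log p$, the procedure keeps only that many observations. Ties in signs are broken arbitrarily.

**Step 1:** Set aside $k$ batches of $n_0=\lfloor(np^{1-1/k})^{1/2}\rfloor$ observations, with empirical covariance matrices $S^{(1)},\dots,S^{(k)}$. Form the matrix $\hat K$ with zero diagonal and
$$\hat K_{ab}=\prod_{j=1}^k\big(-\sqrt p\,S^{(j)}_{ab}/g^2\big).$$
Subtract the average entry from every entry to obtain $\tilde K$.

**Step 2:** Maximize $\operatorname{sgn}(\Delta)\operatorname{tr}(\tilde KX)$, to within an additive error of one, over $X\succeq0$ with unit diagonal. Let $\hat z^{(0)}$ be the signs of a leading eigenvector of the solution.

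**Step 3:** Compute (2) from the remaining observations and set $\hat z^{(1)}_a=\operatorname{sgn}T_a(\hat z^{(0)})$.

**Step 4:** If $m_+=m_-$, set $\hat z^{(2)}=\hat z^{(1)}$. Otherwise let $S=Y^\top Y/n$, start from $\hat z=\hat z^{(1)}$, and repeat the following update $\lceil\log_2p\rceil$ times to obtain $\hat z^{(2)}$:
$$\hat z\leftarrow\operatorname{sgn}(x^*),\qquad x^*\in\arg\min\{|x-\hat z|_1:\ |Sx|_\infty\le1/\log p\}.$$

The program in Step 4 is a Dantzig selector (Candès and Tao, 2007) for the vector of remaining mistakes. All steps take polynomial time.

## 5. Theoretical Properties

Proposition 1 gives the lower bounds. They apply to every estimator, including ComGGL with any tuning and any two-step procedure.

**Proposition 1** *Under conditions (A) to (C), the following hold for every estimator $\hat z$ and all fixed $\delta,\epsilon>0$.*

*(i) If $\mathcal I_n\to0$, then $E\operatorname{err}(\hat z)\to1/2$.*

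*(ii) If $\mathcal I_n\to\infty$ and $\mathcal I_n\le(\tau-\delta)\log p$, then $P\{\operatorname{err}(\hat z)\le e^{-(1+\epsilon)\mathcal I_n}\}\to0$.*

*(iii) If $\mathcal I_n\le(\tau-\delta)\log p$, then $P\{\operatorname{err}(\hat z)=0\}\to0$.*

Proposition 2 shows that neither the exponent nor the threshold can be improved.

**Proposition 2** *Under conditions (A) to (C), the following hold for all fixed $\delta,\epsilon>0$.*

*(i) If $\mathcal I_n\to\infty$, then $P\{\operatorname{err}(\hat z^{(1)})\le e^{-(1-\epsilon)\mathcal I_n}\}\to1$.*

*(ii) If $\mathcal I_n\ge(\tau+\delta)\log p$, then $P\{\operatorname{err}(\hat z^{(2)})=0\}\to1$.*

Exact recovery therefore has a sharp threshold at

$$n^*=\frac1{g^2}\Big(\frac{8\,k!\,\tau}{\Delta^2}\,p^{k-1}\log p\Big)^{1/k}.\tag{3}$$

The means enter (3) only through whether they are equal. When they differ, the data are nearly orthogonal to $z$, which supplies $n$ approximate linear equations for the labels. These equations become useful once fewer than about $n$ labels are wrong, and they then correct all of them. Solving $pe^{-\mathcal I_n}\approx n$ gives the value $\tau=1/k$.

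## 6. On the Separation Between Graph Estimation and Community Labeling

Proposition 3 shows that, at these sample sizes, the labels are all that can be learned about $\Theta$ in Frobenius norm.

**Proposition 3** *Assume conditions (A) to (C) and $n=o(p)$. Every estimator $\hat\Theta$, even one that is given $z$, satisfies*
$$E\|\hat\Theta-\Theta\|_F^2\ge(t^2-o(1))\,p .$$
*If also $\mathcal I_n\to\infty$, the bound is attained by substituting $\hat z^{(1)}$ for $z$ in $I+E(A\mid z)/\sqrt p$.*

## 7. Examples

Write $\pi_w$ and $\pi_b$ for the connection probabilities within and between communities.

*Unweighted graphs.* Give every edge the same weight $\beta>0$, and let $\pi_w=1-\pi_b\in(1/2,1)$ with $t^2=\beta^2\pi_w\pi_b<1/4$. Then $k=3$, $\tau=1/3$ and $\Delta=-2\beta^3\pi_w\pi_b(\pi_w-\pi_b)$, so

$$n^*=\frac1{(tg)^2}\Big\{\frac{4\pi_w\pi_b}{(\pi_w-\pi_b)^2}\,p^2\log p\Big\}^{1/3}.$$

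*Signed graphs.* Take any positive $\pi_w\ne\pi_b$. Give the edges weights $\pm t/\sqrt{\pi_w}$ within and $\pm t/\sqrt{\pi_b}$ between communities, with fair random signs. Then $k=4$, $\tau=1$ and $\Delta=t^4(1/\pi_w-1/\pi_b)$, so $n^*$ has order $(p^3\log p)^{1/4}$.

*Every order occurs.* Let $N$ be binomial with parameters $k\ge3$ and $1/2$, and let $0<\beta<k^{-1/2}$. Take for $\mu_+$ the law of $m+\beta N$ given that $N$ is odd, where $m\ge0$. Take for $\mu_-$ the law of $\beta N$ given that $N$ is even. The sum $\sum_j(-1)^j\binom kjj^r$ vanishes for $r<k$ and equals $(-1)^kk!$ for $r=k$. Hence (A) to (C) hold with $|\Delta|=2^{1-k}k!\beta^k$.

If $m>k\beta$, every weight within a community exceeds every weight between communities, so the labels can be read off any row of $\Theta$. Still, no method beats guessing when $n\ll p^{1-1/k}$. Consequently no sample size $p^{1-c}$ with a fixed $c>0$ suffices for all models satisfying (A) to (C), although each of them needs only $o(p)$ observations.

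## 8. Discussion

For two communities with equal edge variances, consistent labeling starts at the scale $p^{1-1/k}$, and we have identified the error exponent and the exact recovery threshold. The results do not cover unequal variances, which include unweighted graphs with the particular probabilities simulated by Pircalabelu and Claeskens (2020). They also exclude the boundary case $t=1/2$, in which the diagonal is only just large enough for positive definiteness. We have not determined the optimal error when $\mathcal I_n$ tends to a positive constant, or treated more than two communities.

## Appendix A. Preparatory Results

The letter $C$ denotes constants that depend only on $\mu_\pm$. A quantity is *negligible* if it is $O(p^{-D})$ for every $D$. We write $\xi\prec u$, or $\xi=O_\prec(u)$, if $|\xi|\le p^{o(1)}u$ outside an event of negligible probability. This holds if the $L^r$ norm of $\xi$ is at most $p^{o(1)}u$ for every fixed $r$. We write $u\simeq v$ if $u=(1+o(1))v$ up to a negligible term. All estimates are uniform in the indices, and $\bar\Phi$ is the standard normal tail function.

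Throughout this appendix $n=p^{1-1/k+o(1)}$. Put

$$\alpha=g\sqrt{n/p}=p^{-1/(2k)+o(1)},\qquad \sigma=\sqrt{2\mathcal I_n}=\tfrac12|\Delta|\,\alpha^k\sqrt{p/k!}=p^{o(1)}.$$

Because $k\ge3$, we have $p^{-1/2}\prec\alpha^3$ and $n^{-1/2}\prec\alpha^2$.

Let $G=\Theta_0^{-1}$. The *centered experiment* is the one in which the rows of $Y$ are $N(0,G)$. Lemmas 3 and 6 also hold for it, with $G$ in place of $\Sigma$ and the same proofs.

We use three published results repeatedly.

(T1) Let $W$ be symmetric with independent, centered, uniformly bounded entries of variance $t^2$. Then $\|W\|/\sqrt p\le2t+o(1)$ outside a negligible event (Erdős et al., 2012). For deterministic unit vectors $u,v$, and $x$ in a compact subset of $(2t,\infty)$,
$$u^\top(xI+W/\sqrt p)^{-1}v-\frac{x-\sqrt{x^2-4t^2}}{2t^2}\,u^\top v\prec p^{-1/2}$$
(Bloemendal et al., 2014). Setting the diagonal of $W$ to zero changes the inverse by $O(p^{-1/2})$ in norm, so both statements apply to our $W$ given $z$.

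(T2) If $\eta\sim N(0,R)$ and $F$ is smooth, then $\|F(\eta)-EF(\eta)\|_{L^r}\le C_r\|R\|^{1/2}\big\||\nabla F(\eta)|\big\|_{L^r}$ (Pisier, 1986).

(T3) A convex, $C$-Lipschitz function of independent, uniformly bounded variables has sub-Gaussian deviations of scale $O(1)$ from its mean (Talagrand, 1996).

Let $G^{(a)}$ be the inverse of $\Theta_0$ with row and column $a$ removed, defined from the unmodified $W$. Let $w$ be the off-diagonal part of row $a$ of $W$. Outside a negligible event, block inversion gives

$$G_{ab}=-G_{aa}(G^{(a)}w)_b/\sqrt p,\qquad G_{bc}=G^{(a)}_{bc}+G_{ba}G_{ac}/G_{aa}\qquad(b,c\ne a).\tag{4}$$

**Lemma 1** *There is a constant $g_2$ such that, outside a negligible event, $B=G$ and every $B=G^{(a)}$ satisfy*
$$\tfrac12I\preceq B\preceq CI,\qquad B_{bc}-g\,1\{b=c\}\prec p^{-1/2},\qquad (B^2)_{bb}-g_2\prec p^{-1/4}.\tag{5}$$
*Moreover $\Sigma\preceq G$ and $\Sigma_{ab}-G_{ab}\prec p^{-1}$. If $m_+>m_-$, then $|\Sigma z|_\infty\prec p^{-1/2}$.*

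**Proof** The first two claims in (5) follow from (T1). The third follows by applying (T1) to $B^2=h^{-1}\{B-(B^{-1}+hI)^{-1}\}+O(h)$ with $h=p^{-1/4}$.

Delete any zero column of $L$. By (T1) and $\mathbf 1^\top z\prec\sqrt p$, the entries of $GL$ are $O_\prec(p^{-1/4})$, and $M=(I+L^\top GL)^{-1}$ has norm $O_\prec(p^{-1/2})$. The remaining claims follow from $\Sigma=G-GLML^\top G$ and $\Sigma L=GLM$. ∎

For $\vartheta\in[-1,1]$ put $\nu_\vartheta=\frac{1+\vartheta}2\nu_++\frac{1-\vartheta}2\nu_-$.

**Lemma 2** *Let $B$ be deterministic and satisfy (5), and let $w_b\sim\nu_{\vartheta_b}$ be independent. There is a constant $c_0$, depending only on $\mu_\pm$, such that for deterministic $x_b\in[-1,1]$,*
$$\sum_bx_b\big\{(Bw/g)_b^k-c_0-\tfrac12\Delta\vartheta_b\big\}\prec p\alpha .$$
*Also, $\sum_b(Bw)_b^{2k}\le Cp$ outside a negligible event.*

**Proof** The variable $(Bw/g)_b$ is centered and has variance $t^2g_2/g^2+O_\prec(p^{-1/4})$. For $j\ge3$, its $j$th cumulant equals that of $w_b$ up to $O_\prec(p^{-1/2})$, since $\sum_{c\neq b}|B_{bc}|^j\prec p^{-1/2}$. The cumulants of $\nu_\vartheta$ of order below $k$ do not depend on $\vartheta$, and the $k$th is a constant plus $\Delta\vartheta/2$. Hence
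$$E(Bw/g)_b^k=c_0+\tfrac12\Delta\vartheta_b+O_\prec(p^{-1/4}).$$

For $x_b\in[0,1]$ and $j\in\{k,2k\}$, the function $F(w)=\{\sum_bx_b\max(\pm(Bw)_b,0)^j\}^{1/j}$ is convex and $\|B\|$-Lipschitz, and $EF^j\le Cp$. By (T3), $F^j-EF^j\prec p^{1-1/j}$. Splitting $x$ and $Bw$ into positive and negative parts proves both claims. ∎

Let $K$ have zero diagonal and entries $K_{ab}=(-\sqrt p\,\Sigma_{ab}/g^2)^k$, and put $D=K-c_0\mathbf 1\mathbf 1^\top-\frac12\Delta zz^\top$.

**Lemma 3** *We have $|Dz|_\infty\prec p\alpha$ and $\|D\|\prec p\sqrt\alpha$. Outside a negligible event, $\max_a\sum_bK_{ab}^2\le Cp$.*

**Proof** By (4) and Lemma 1, $K_{ab}=(G^{(a)}w/g)_b^k+O_\prec(p^{-1/2})$. Apply Lemma 2 given $(z,G^{(a)})$, with $\vartheta_b=z_az_b$. This yields the last claim. It also yields $(Dx)_a\prec p\alpha$ for each vector $x$ that is a function of $(z,G^{(a)})$ and has $|x|_\infty\prec1$. The choice $x=z$ gives the first claim.

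For $a'\ne a$, the second identity in (4) shows that column $a'$ of $D$, apart from its entry $a$, is entrywise within $O_\prec(p^{-1/2})$ of such a vector. All entries of $D$ are $O_\prec(1)$. Thus $(D^2)_{aa'}\prec p\alpha$ and $(D^2)_{aa}\prec p$. Bounding $\|D^2\|$ by its largest absolute row sum gives the second claim. ∎

In the next two lemmas $R$ is a deterministic correlation matrix of dimension $p-O(1)$, with $\|R\|\le C$ and off-diagonal entries $O_\prec(p^{-1/2})$.

**Lemma 4** *Let $\eta\sim N(0,R)$ and $\xi_b=\alpha u_b+v_b\eta_b$, with deterministic $u_b\prec1$ and $v_b-1\prec p^{-1/2}$. For deterministic signs $x_b$,*
$$\frac1{\sqrt p}\sum_bx_b\psi(\xi_b)=\frac{2\sigma}{\Delta p}\sum_bx_bu_b^k+\frac1{\sqrt p}\sum_bx_b\psi(\eta_b)+O_\prec(\alpha).$$

**Proof** Since $v_b^2-1\prec\alpha^3$,
$$EH_k(\xi_b)=\sum_{j\le k/2}\binom k{2j}(2j-1)!!\,(v_b^2-1)^j(\alpha u_b)^{k-2j}=\alpha^ku_b^k+O_\prec(\alpha^{k+1}).$$
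So the mean of $F=p^{-1/2}\sum_bx_b\{\psi(\xi_b)-\psi(\eta_b)\}$ is the first term on the right, up to $O_\prec(\alpha)$. Each partial derivative of $F$ has $L^r$ norm at most $\alpha p^{-1/2+o(1)}$, and (T2) gives $F-EF\prec\alpha$. ∎

**Lemma 5** *Let $\eta^1,\eta^2$ be jointly Gaussian, each $N(0,R)$, with cross-covariance $\varrho R$, where $\varrho\prec\alpha$. For deterministic signs $x_b^i$ put $U_i=p^{-1/2}\sum_bx_b^i\psi(\eta_b^i)$. Uniformly in $u$,*
$$P(U_1>u)\simeq\bar\Phi(u),\qquad P(U_1>u,\ U_2>u)\simeq\bar\Phi(u)^2 .$$

**Proof** Gaussian integration by parts gives $E\{U_if(U)\}=\sum_jE\{\Gamma_{ij}\partial_jf(U)\}$, where
$$\Gamma_{ij}=\frac{\varrho_{ij}}{(k-1)!\,p}\sum_{b,c}x_b^ix_c^jR_{bc}H_{k-1}(\eta_b^i)H_{k-1}(\eta_c^j),\qquad \varrho_{ii}=1,\quad\varrho_{12}=\varrho_{21}=\varrho .$$
As $k\ge3$, we have $E\Gamma_{ii}=p^{-1}\sum_{b,c}x_b^ix_c^iR_{bc}^k=1+O_\prec(p^{-1/2})$. The gradient of $\Gamma_{ii}$ has norm at most $Cp^{-1/2}(1+|\eta^i|_\infty)^{2k}$, so (T2) gives $\Gamma_{ii}-1\prec p^{-1/2}$. The bound on $\|R\|$ gives $\Gamma_{12},\Gamma_{21}\prec\alpha$.

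Let $\chi(x)=[1+\exp\{-(x-v)\log^4p\}]^{-1}$, and let $f(x_1,x_2)$ be $\chi(x_1)$ or $\chi(x_1)\chi(x_2)$. Then $|\partial_{ij}f|\le f\log^8p$. For an independent standard normal pair $N$, put $\phi(s)=Ef(\sqrt s\,U+\sqrt{1-s}\,N)$. Integration by parts gives
$$\phi'(s)=\tfrac12\sum_{i,j}E\big[(\Gamma_{ij}-1\{i=j\})\,\partial_{ij}f(\sqrt s\,U+\sqrt{1-s}\,N)\big].$$
Thus $|\phi'|\le o(1)\phi$ up to a negligible term, and Grönwall's inequality gives $Ef(U)\simeq Ef(N)$.

The function $\chi(x)$ differs negligibly from $1\{x>v\}$ when $|x-v|\ge\log^{-2}p$. For $u\le\log p$, a shift of order $\log^{-2}p$ changes $\bar\Phi(u)$ by a factor $1+o(1)$. Taking $v=u\pm\log^{-2}p$ proves the claim for such $u$. For larger $u$ both sides are negligible, by monotonicity. ∎

**Lemma 6** *Condition on $(z,W)$ outside a negligible event. For any fixed sign vector $x$ put $V_a=z_a\{T_a(x)-2\sigma(Kx)_a/(\Delta p)\}$. Uniformly in $x$, $u$ and $a\ne a'$,*
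$$P(V_a<-u)\simeq\bar\Phi(u),\qquad P(V_a<-u,\ V_{a'}<-u)\simeq\bar\Phi(u)^2.$$

**Proof** Condition also on $Y_a$ and $Y_{a'}$. Their norms are $\sqrt{ng}+O_\prec(1)$ and their inner product is $O_\prec(\sqrt n)$. For the other nodes write $Y_b=\gamma_bY_a+\gamma_b'Y_{a'}+E_b$, with Gaussian residuals $E_b$ independent of $(Y_a,Y_{a'})$. By Lemma 1, $\gamma_b=\Sigma_{ab}/g+O_\prec(p^{-1})$, and likewise for $\gamma'_b$. The residual covariance has bounded norm and entries $\Sigma_{bc}+O_\prec(p^{-1})$. Let $R$ be its correlation matrix.

It follows that $\xi_{ab}=\alpha u_b+v_b\eta_b^1$ as in Lemma 4, with $u_b=-\sqrt p\,\Sigma_{ab}/g^2+O_\prec(n^{-1/2})$. In particular $u_b^k=K_{ab}+O_\prec(\alpha)$. The same holds for $a'$, with a vector $\eta^2$. The cross-covariance of $\eta^1$ and $\eta^2$ is $\varrho R$, where $\varrho\prec n^{-1/2}$ is the cosine of the angle between $Y_a$ and $Y_{a'}$. The omitted terms, which involve $\xi_{aa'}$ and $\xi_{a'a}$, are $O_\prec(p^{-1/2})$.

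By Lemma 4, $(-V_a,-V_{a'})$ is within $O_\prec(\alpha)$ of a pair $(U_1,U_2)$ as in Lemma 5. A shift of that size does not affect the relation $\simeq$. ∎

The next lemma is the main step of the lower bound. In the centered experiment, let $P_\pm$ be the law of $(z_{-a},Y)$ given $z_a=\pm1$. Note that $T=T_a(z)$ is a function of $(z_{-a},Y)$.

**Lemma 7** *If $\sigma\to0$, the total variation distance between $P_+$ and $P_-$ tends to zero. If $\sigma\to\infty$, then up to a negligible term, $P_+(\mathcal A)\le\frac12P_-(\mathcal A)$ for all events $\mathcal A\subset\{T<-1\}$, and $P_-(\mathcal A)\le\frac12P_+(\mathcal A)$ for all $\mathcal A\subset\{T>1\}$.*

**Proof** Write $B=G^{(a)}$ and $y=Y_a$, and let $X_i$ be observation $i$ without coordinate $a$. The law of $(z_{-a},B)$ does not depend on $z_a$. Given $B$ and the row $w$, outside a negligible event,
$$y\sim N(0,G_{aa}I),\qquad X_i\mid y\sim N(-y_iBw/\sqrt p,\ B)\ \text{ independently}.\tag{6}$$

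*An interpolating family.* For $\theta\in[-1,1]$ define $Q_\theta$ as follows. Draw $(z_{-a},B)$ as in the model. Draw $w_b\sim\nu_{\theta z_b}$ and $y\sim N(0,gI)$ independently, and then draw the $X_i$ as in (6). When $\theta=\pm1$, this differs from the model only in the variance of $y$, apart from a negligible event. Under both laws $G_{aa}-g\prec p^{-1/2}$ and $|y|^2-ng\prec\sqrt n$, so the log likelihood ratio is $O_\prec(\sqrt{n/p})$. Therefore $P_\pm(\mathcal A)\simeq Q_{\pm1}(\mathcal A)$ for all $\mathcal A$.

The law of $(z_{-a},B,y)$ under $Q_\theta$ does not depend on $\theta$. From now on we condition on these variables, and we may assume (5), $\sum_{b\ne a}z_b\prec\sqrt p$ and $|y|^2-ng\prec\sqrt n$. Put
$$s=|y|^2/p,\qquad h=-\sum_iy_iX_i/\sqrt p,\qquad \alpha_b=(sB_{bb})^{1/2}=\alpha\{1+O_\prec(\alpha)\}.$$
The likelihood of $w$ is proportional to $\exp(w^\top h-s\,w^\top Bw/2)$. Moreover $h_b=s(Bw)_b+\alpha_b\eta_b$, where $\eta\sim N(0,R)$ is independent of $w$ and $R$ is the correlation matrix of $B$.

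We have $\xi_{ab}=h_b/\sqrt{sg}$. Apply Lemma 4 given $w$, with $u_b=|y|(ng)^{-1/2}(Bw/g)_b$, and then Lemma 2 with $\vartheta_b=\theta z_b$. Under $Q_\theta$ this gives
$$T=\theta\sigma+U+O_\prec(\alpha),\qquad U=p^{-1/2}\sum_bz_b\psi(\eta_b).\tag{7}$$

*The score identity.* The likelihood depends on $w_b$ only through the factor $\exp(\alpha_bw_b\zeta_b-\alpha_b^2w_b^2/2)$, where
$$\zeta_b=\alpha_b^{-1}\Big(h_b-s\sum_{c\ne b}B_{bc}w_c\Big)$$
is a function of the data and of $w_{-b}$. Define
$$\varphi_b(\zeta)=\frac{\frac12\int e^{\alpha_bv\zeta-\alpha_b^2v^2/2}\,(\nu_+-\nu_-)(dv)}{\int e^{\alpha_bv\zeta-\alpha_b^2v^2/2}\,\nu_{\theta z_b}(dv)} .$$
Differentiating the $b$th factor of the prior in $\theta$ replaces $\nu_{\theta z_b}$ by $z_b(\nu_+-\nu_-)/2$. After integration over $w_b$, this multiplies the joint density of the data and $w_{-b}$ by $z_b\varphi_b(\zeta_b)$. Hence
$$\frac d{d\theta}Q_\theta(\mathcal A)=E_\theta(1_{\mathcal A}\,\Xi),\qquad \Xi=\sum_bz_b\varphi_b(\zeta_b).\tag{8}$$
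Each summand has mean zero, because $\nu_+-\nu_-$ has total mass zero. Under the joint law, $\zeta_b=\eta_b+\alpha_bw_b$, so the other coordinates of $w$ cancel.

Now use the expansion $e^{x\zeta-x^2/2}=\sum_jH_j(\zeta)x^j/j!$, Taylor's theorem and condition (C). The numerator of $\varphi_b$ is $\Delta\alpha_b^kH_k(\zeta)/(2\,k!)+O(\alpha^{k+1}e^{C|\zeta|})$. The reciprocal of the denominator is $1+O(\alpha e^{C|\zeta|})$. The derivatives in $\zeta$ of the two remainders obey the same bounds. Therefore
$$r_b=\varphi_b(\eta_b+\alpha_bw_b)-\frac{\Delta\alpha^k}{2\,k!}H_k(\eta_b)$$
has mean zero and satisfies $|r_b|+|\partial r_b/\partial\eta_b|\le p^{o(1)}\alpha^{k+1}e^{C|\eta_b|}$.

Apply (T2) to $\sum_bz_br_b$ given $w$. Its conditional mean is a sum of independent, centered terms bounded by $p^{o(1)}\alpha^{k+1}$, to which Hoeffding's inequality applies. For every fixed $r$ we obtain
$$\|\Xi-\sigma U\|_{L^r}\le p^{1/2+o(1)}\alpha^{k+1}=p^{o(1)}\alpha.\tag{9}$$

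*Conclusion.* Since $EU^2\to1$, (8) and (9) give $|dQ_\theta(\mathcal A)/d\theta|\le2\sigma+o(1)$. This proves the first claim.

By (7) and (9), $\Xi=\sigma T-\theta\sigma^2+O_\prec(\alpha)$. The exceptional event contributes negligibly to (8), by the Cauchy–Schwarz inequality. For $\mathcal A\subset\{T<-1\}$ we thus have, up to a negligible term,
$$\frac d{d\theta}Q_\theta(\mathcal A)\le\{-\sigma-\theta\sigma^2+o(1)\}\,Q_\theta(\mathcal A).$$
Integrating over $[-1,1]$ gives $Q_1(\mathcal A)\le e^{-2\sigma+o(1)}Q_{-1}(\mathcal A)$, up to a negligible term. The case $\mathcal A\subset\{T>1\}$ is symmetric. ∎

**Lemma 8** *Let $\Pi$ be the posterior law of the labels given $Y$ in the centered experiment. Suppose that $\mathcal I_n\to\infty$ and $\mathcal I_n\le(1-\delta)\log p$. For fixed $\epsilon>0$ and $\ell=pe^{-(1+\epsilon)\mathcal I_n}$, we have $P\{\Pi(z)\ge e^{-\ell}\}\to0$.*

**Proof** By Lemma 3, $2\sigma z_a(Kz)_a/(\Delta p)=\sigma+O_\prec(\alpha)$. Lemma 6 and Chebyshev's inequality then show that the number of nodes with $z_aT_a(z)<-1$ is $(1+o_P(1))N_0$, where
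$$N_0=p\,\bar\Phi(\sigma+1)=pe^{-(1+o(1))\mathcal I_n}\to\infty .$$

Let $N(x)$ be the number of coordinates of $x$ whose reversal strictly increases $\Pi$. The event
$$\mathcal A=\{T_a(z)<-1,\ \Pi(z_{-a},-1)\le\Pi(z_{-a},+1)\}$$
satisfies $P_-(\mathcal A)\le P_+(\mathcal A)$. By Lemma 7, $P_+(\mathcal A)$ is therefore negligible. The same holds with the signs exchanged, so $N(z)\ge N_0/2$ with probability tending to one.

Fix $Y$ and let $\mathcal Z=\{x:\Pi(x)\ge e^{-\ell}\}$, which has at most $e^\ell$ elements. A set of $m$ vertices of the cube spans at most $\frac12m\log_2m$ edges (Hart, 1976). Applying this to the level sets of $\Pi$ within $\mathcal Z$ gives
$$\sum_{x\in\mathcal Z}\Pi(x)N(x)\le\sum_{\text{edges }\{x,x'\}\subset\mathcal Z}\min\{\Pi(x),\Pi(x')\}\le\frac{\ell}{2\log2}\int_0^\infty\#\{x:\Pi(x)>u\}\,du\le\ell .$$
Hence $P\{z\in\mathcal Z,\ N(z)\ge N_0/2\}\le2\ell/N_0\to0$. ∎

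## Appendix B. Proofs of the Propositions

**Proof** [Proof of Proposition 1] An estimator may ignore observations. So (iii) follows from (ii), and in (i) we may assume $\mathcal I_n\ge1/\log p$. Thus $n=p^{1-1/k+o(1)}$.

*Reduction to the centered experiment.* Let $Y$ now consist of $n+2$ observations from the centered experiment, which changes $\mathcal I_n$ by a factor $1+o(1)$. Put $V=YL+N$, where $N$ is an independent $(n+2)\times2$ standard normal matrix. By (1) and Gaussian conditioning, given $(z,W,V)$ the rows of $Y-VL^\top\Sigma$ are independent $N(0,\Sigma)$.

Choose, as a function of $V$, an $n\times(n+2)$ matrix $O$ with orthonormal rows and $OV=0$. Then $(z,OY)$ has exactly the law of the labels and the data in the original model. It is therefore enough to treat estimators based on $(Y,V)$.

Let $J$ be the mutual information between $z$ and $V$ given $Y$. Given $Y$, the first column of $V$ is independent of $z$ and of the second column. The second column consists of $n+2$ outputs of a Gaussian channel with input power $O(\sqrt p)$, and its input is zero if $m_+=m_-$. Hence
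$$J\le Cn\log p,\qquad\text{and }J=0\text{ if }m_+=m_- .\tag{10}$$

*Part (i).* Write $\operatorname{Ent}$ for Shannon entropy and $h_2$ for the binary entropy function. By Lemma 7 and (10),
$$\operatorname{Ent}(z\mid Y,V)\ge\sum_a\operatorname{Ent}(z_a\mid z_{-a},Y)-J=(\log2-o(1))\,p .$$
Describing $z$ by $\hat z$, a global sign and the set of mistakes gives $\operatorname{Ent}(z\mid Y,V)\le\log2+p\,h_2(E\operatorname{err}(\hat z))$. Thus $E\operatorname{err}(\hat z)\to1/2$.

*Part (ii).* It suffices to treat small $\epsilon$. Then $\ell=pe^{-(1+\epsilon/2)\mathcal I_n}\ge p^{1-\tau+\delta/2}$, and (10) gives $J+1=o(\ell)$ for both values of $\tau$.

The variable $\iota=\log\{P(z\mid Y,V)/\Pi(z)\}$ has mean $J$, and its negative part has mean at most one. So $P(\iota>\ell/2)\to0$. Together with Lemma 8, this shows that $P(z\mid Y,V)\le e^{-\ell/2}$ with probability tending to one.

The number of label vectors for which a given $\hat z$ has loss at most $e^{-(1+\epsilon)\mathcal I_n}$ is at most $2\exp\{p\,h_2(e^{-(1+\epsilon)\mathcal I_n})\}=e^{o(\ell)}$. Therefore
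$$P\{\operatorname{err}(\hat z)\le e^{-(1+\epsilon)\mathcal I_n}\}\le o(1)+e^{o(\ell)-\ell/2}\to0 .\qquad∎$$

**Proof** [Proof of Proposition 2] We may assume $n\le p^{1-1/k}\log p$, because at that sample size (i) already gives $\operatorname{err}(\hat z^{(1)})=0$. Then $n_0=o(n)$ and $n_0^k/p^{k-1}\to\infty$. Condition on $(z,W)$ outside the negligible events of Appendix A.

*Steps 1 and 2.* Let $E^{(j)}=S^{(j)}-\Sigma$. For a fixed matrix $Q$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|\operatorname{tr}(QE^{(j)})|\le C\big(\|Q\|_F\sqrt{u/n_0}+\|Q\|u/n_0\big)$$
with probability at least $1-2e^{-u}$.

Write $\circ$ for the entrywise product and $\|M\|_\square=\max_{x,y\in\{\pm1\}^p}x^\top My$. Take $Q=\operatorname{diag}(x)M\operatorname{diag}(y)$ and $u=Cp$. Apply a union bound, first over a net of pairs of unit vectors and then over pairs of sign vectors. For $M$ independent of $E^{(j)}$, outside a negligible event,
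$$\|M\circ E^{(j)}\|\le\frac{Cp}{n_0}\max_{a,b}|M_{ab}|,\qquad \|M\circ E^{(j)}\|_\square\le C\Big(\|M\|_F\sqrt{\frac p{n_0}}+\|M\|\frac p{n_0}\Big).\tag{11}$$

Telescoping gives $\hat K-K=(-\sqrt p/g^2)^k\sum_jM_j\circ E^{(j)}$. Here $M_j$ is the entrywise product of $S^{(1)},\dots,S^{(j-1)}$ and $k-j$ copies of $\Sigma$, with the diagonal set to zero. The factors are independent, and their off-diagonal entries have second moments at most $C/n_0$. So $\|M_j\|_F=O_P(pn_0^{-(k-1)/2})$.

Telescoping $M_j$ in the same way and using the first bound in (11) gives $\|M_j\|\prec p^{1-(k-1)/2}+pn_0^{-k/2}$. The second bound in (11) now yields
$$p^{-2}\|\hat K-K\|_\square=O_P\big\{(p^{k-1}/n_0^k)^{1/2}\big\}+O_\prec(\sqrt p/n_0)=o_P(1).$$
With Lemma 3 and $\mathbf 1^\top z\prec\sqrt p$, we obtain $\|\tilde K-\frac12\Delta zz^\top\|_\square=o_P(p^2)$.

By Grothendieck's inequality, $|\operatorname{tr}(MX)|\le2\|M\|_\square$ for every feasible $X$ (see Guédon and Vershynin, 2016). Since $zz^\top$ is feasible, the solution satisfies $z^\top Xz\ge(1-o_P(1))p^2$. Also $X\succeq0$ has trace $p$, so its leading unit eigenvector is within $o_P(1)$ of $\pm z/\sqrt p$. Hence $\operatorname{err}(\hat z^{(0)})=o_P(1)$.

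*Step 3.* Condition on $\hat z^{(0)}$, which is independent of the remaining observations. Up to a global sign we may assume $|\hat z^{(0)}-z|^2=o(p)$. Lemma 3 and the Cauchy–Schwarz inequality give $(K\hat z^{(0)})_a=\frac12\Delta pz_a+o(p)$, uniformly in $a$. By Lemma 6, each node is misclassified with probability at most $2\bar\Phi\{(1-o(1))\sigma\}\le e^{-(1-o(1))\mathcal I_n}$, plus a negligible term. The loss is a multiple of $1/p$, so Markov's inequality proves (i). It also proves (ii) when $m_+=m_-$.

*Step 4.* Let $m_+>m_-$. By (i), $\hat z^{(1)}$ makes at most $s_0=p^{1-1/k-\delta/2}$ mistakes with probability tending to one. Lemma 1 gives $z^\top\Sigma z\prec\sqrt p$, and so
$$|Sz|_\infty\le|\Sigma z|_\infty+O_\prec(p^{1/4}n^{-1/2})\prec p^{-1/12}.$$
Thus $z$ is feasible in Step 4.

By Theorem 1 of Raskutti et al. (2010), with probability tending to one,
$$(d^\top Sd)^{1/2}\ge\tfrac14(d^\top\Sigma d)^{1/2}-9\big(\max_a\Sigma_{aa}\,\log p/n\big)^{1/2}|d|_1\qquad\text{for all }d .$$
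Lemma 1 gives $d^\top\Sigma d\ge\frac12|d|^2-p^{-1+o(1)}|d|_1^2$. Hence $d^\top Sd\ge|d|^2/C$ for all $d$ with $|d|_1\le2\sqrt{s_0}\,|d|$.

Suppose that the current $\hat z$ differs from $z$ on a set $\mathcal S$ of $s\le s_0$ nodes, and put $d=x^*-z$. Optimality of $x^*$ gives $|d_{\mathcal S^c}|_1\le|d_{\mathcal S}|_1$, so $|d|_1\le2\sqrt s\,|d|$. Feasibility of $x^*$ and $z$ gives
$$|d|^2/C\le d^\top Sd\le2|d|_1/\log p\le4\sqrt s\,|d|/\log p .$$
The updated labeling therefore makes at most $|d|^2\le Cs/\log^2p\le s/2$ mistakes. None remain after $\lceil\log_2p\rceil$ updates. ∎

**Proof** [Proof of Proposition 3] Fix $a<b$ and reveal $z$ and all weights except $A_{ab}$. By (T1), outside a negligible event, $W$ is left unmodified and $\Theta\succeq I/C$ for every possible value of $A_{ab}$. Changing that value moves $\Theta$ by $O(p^{-1/2})$ in Frobenius norm. The Kullback–Leibler divergence between the corresponding laws of the data is therefore $O(n/p)=o(1)$.

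By Pinsker's inequality and the boundedness of the weights, the smallest mean squared error for $A_{ab}$ is $t^2-o(1)$. Summing over the $p(p-1)$ off-diagonal entries of $A/\sqrt p$ gives the lower bound.

The matrix $I+E(A\mid z)/\sqrt p$ has risk $(t^2+o(1))p$. Replacing $z$ by $\hat z^{(1)}$ moves it by at most $Cp\operatorname{err}(\hat z^{(1)})$ in squared Frobenius norm. By Proposition 2, this has expectation $o(p)$. ∎
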